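\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TopK}{\mathrm{Top}_K}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Linear Error Bound Suffices for\\ Bidirectional Top$_K$ Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Distributed training becomes cheaper when both the workers and the server transmit only the $K$ largest entries of each message and store the rest for later. Zou, De Sterck and Liu proved a non-convex convergence bound for this method, called bidirectional top$_K$ stochastic gradient descent (SGD). Their proof, like the shortest related proofs we know, is built around a mean-square estimate of the stored error. We prove their theorem without that estimate. The triangle inequality bounds the error by a discounted sum of past gradient norms. We insert this sum directly into the descent inequality and finish with one weighted arithmetic--geometric mean (AM--GM) step. The assumptions, the admissible step sizes and all constants are unchanged.
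\end{abstract}

\section{Introduction}

When a model is trained on many machines, exchanging gradients can cost more than computing them. In the parameter-server setting, $N$ workers cooperate to solve
\begin{equation}
    \min_{w \in \R^d} F(w) \triangleq \sum_{q=1}^N p_q F^q(w),
\end{equation}
where $(p_1,\dots,p_N)$ is a probability vector and worker $q$ can sample a stochastic gradient $g^q(w,\xi^q)$. Top$_K$ sparsification shortens a message to its $K$ entries of largest magnitude \cite{aji}. The sender stores the omitted entries and adds them to its next message. In the bidirectional version, the server treats its reply in the same way \cite{sattler}.

Zou, De Sterck and Liu \cite[Theorem 3.1]{zou} bounded the convergence of the bidirectional method for smooth non-convex $F$ and variable step sizes. Their argument starts from a linear recursion for the norm of the total stored error $e_t$. It squares the recursion, separates the square by Young's inequality, solves the resulting second recursion, and deduces an estimate of $\E\|e_t\|^2$. Another use of Young's inequality, in the descent step, produces the term $\|e_t\|^2$ to which this estimate applies.

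The descent step, however, is linear in the error to begin with: what it needs to control is $\|\nabla F(w_t)\|\,\|e_t\|$. We show that the linear recursion controls this product directly, with no loss in the constants. The passage to $\|e_t\|^2$ can therefore be dropped from both halves of the argument.

\textbf{Related work}. The proof in \cite{zou} extends that of Alistarh \emph{et al.} \cite{alistarh} for unidirectional top$_K$ SGD. The shortest earlier proof of this kind that we know is by Karimireddy \emph{et al.} \cite[Lemma 3 and Theorem II]{karimireddy}. It treats one worker and a constant step size, and it also has a mean-square error lemma and two uses of Young's inequality. The mean-square error plays the same role in \cite{stich,framework}, and a bound on it is the defining hypothesis of elastic consistency \cite{elastic}. More recently, Berg Thomsen \emph{et al.} \cite{thomsen} found tight Lyapunov analyses of distributed error feedback for strongly convex objectives. Moayedikia \cite{moayedikia} proved an unsquared error bound for a compressed-momentum method, and squares it to obtain rates.

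Several of our ingredients are borrowed. The error-corrected sequence comes from perturbed iterate analysis \cite{mania} and is used in \cite{alistarh,stich,karimireddy,zou}. The linear recursion appears inside the proof of \cite[Lemma 3.3]{zou}. Its unrolled form is the bidirectional counterpart of \cite[Lemma 1]{alistarh}, which is stated there for the convex analysis and replaced by a squared version for the non-convex one. Applying AM--GM to each past gradient, with a weight that depends on its age, is a device from the analysis of momentum; see D\'efossez \emph{et al.} \cite{defossez}. Our addition is the observation that this device, with geometric weights, gives exactly the bound of \cite{zou} from the linear recursion alone.

\textbf{Contributions}.
\begin{itemize}
    \item \textbf{A proof without a mean-square error estimate}: We prove \cite[Theorem 3.1]{zou} in full. The squared recursion and the two estimates built on it \cite[Lemmas 3.3 and 3.4]{zou} are not needed, and one AM--GM step replaces both uses of Young's inequality. The only result we quote is the quadratic upper bound for a smooth function.
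    \item \textbf{An interpretation of the step size condition}: The parameters $\lambda$ and $D$ of the theorem record one choice of weights in the AM--GM step. The best choice gives a bound that is at least as strong and needs no condition on the step sizes.
\end{itemize}

\section{\texorpdfstring{Bidirectional Top$_K$ SGD Algorithm}{Bidirectional TopK SGD Algorithm}}

Throughout, $\|\cdot\|$ is the Euclidean norm. The map $\TopK$ keeps the $K$ entries of largest magnitude, with ties broken by index, and sets the others to zero. Fix $w_0\in\R^d$ and step sizes $\alpha_t>0$, and set $\epsilon_0^q=\delta_0=0$. For $t\ge1$, the method \cite[Algorithm 2]{zou} computes
\begin{equation}
\label{algorithm}
\begin{aligned}
    &\text{worker $q$:} & a_t^q &= \epsilon_{t-1}^q+\alpha_{t-1}g^q(w_{t-1},\xi_{t-1}^q), & \epsilon_t^q &= a_t^q-\TopK(a_t^q),\\
    &\text{server:} & g_t &= \delta_{t-1}+\sum_{q=1}^N p_q\TopK(a_t^q), & \delta_t &= g_t-\TopK(g_t),\\
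    &\text{model:} & w_t &= w_{t-1}-\TopK(g_t).
\end{aligned}
\end{equation}
The samples $\xi_t=(\xi_t^1,\dots,\xi_t^N)$ are drawn independently of earlier rounds. We write
\begin{equation*}
    G_t=\sum_{q=1}^N p_q g^q(w_t,\xi_t^q),\qquad
    e_t=\delta_t+\sum_{q=1}^N p_q\epsilon_t^q
\end{equation*}
for the averaged stochastic gradient and the total stored error. If nothing were truncated in round $t$, the update would be
\begin{equation*}
    u_t=\delta_{t-1}+\sum_{q=1}^N p_q a_t^q=e_{t-1}+\alpha_{t-1}G_{t-1}.
\end{equation*}

\section{\texorpdfstring{Convergence Analysis of Bidirectional Top$_K$ SGD}{Convergence Analysis of Bidirectional TopK SGD}}

\subsection{Analytic Assumptions}

We use the five assumptions of \cite{zou}, with the same numbering.

\begin{assumption}[\textbf{Lower bound}]
\label{lower}
$F(w)\ge F^*$ for every $w\in\R^d$.
\end{assumption}

\begin{assumption}[\textbf{Contraction}]
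\label{contraction}
For some $\gamma\in(0,1)$ and every $w\in\R^d$,
\[
    \|w-\TopK(w)\|^2\le(1-\gamma)\|w\|^2.
\]
\end{assumption}

\begin{assumption}[\textbf{Smoothness}]
\label{smooth}
$F$ is differentiable and $\nabla F$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

A standard consequence \cite[Lemma 1.2.3]{nesterov} is
\begin{equation}
\label{quadratic}
    F(y)\le F(x)+\inner{\nabla F(x)}{y-x}+\frac L2\|y-x\|^2\qquad\forall x,y\in\R^d.
\end{equation}

\begin{assumption}[\textbf{Moments}]
\label{moments}
For every $w\in\R^d$ and $t\ge0$,
\[
    \E\sum_{q=1}^N p_q g^q(w,\xi_t^q)=\nabla F(w),\qquad
    \E\Big\|\sum_{q=1}^N p_q g^q(w,\xi_t^q)\Big\|^2\le M.
\]
\end{assumption}

In particular, $\E[G_t\mid\xi_0,\dots,\xi_{t-1}]=\nabla F(w_t)$ and $\E\|G_t\|^2\le M$.

\begin{assumption}[\textbf{Aggregation gap}]
\label{gap}
For some constant $\rho>0$ and every $t\ge1$,
\[
    \|\TopK(u_t)-\TopK(g_t)\|\le\rho\,\alpha_{t-1}\|G_{t-1}\|.
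\]
\end{assumption}

In \cite{zou}, this assumption is written with $\TopK(p_qa_t^q)$ in place of the terms $p_q\TopK(a_t^q)$ of $g_t$. The two are equal because $p_q\ge0$.

\subsection{Convergence Bound}

\begin{theorem}[Zou, De Sterck and Liu]
\label{main}
Let Assumptions \ref{lower}--\ref{gap} hold, and let $\lambda>0$ and $D>0$ satisfy
\begin{equation}
\label{condition}
    \frac1{1-\gamma}\sum_{i=1}^t\big((1+\lambda)(1-\gamma)\big)^i\,\frac{\alpha_{t-i}^2}{\alpha_t}\le D\qquad\forall t\ge1.
\end{equation}
Then for every $T\ge0$ the iterates \eqref{algorithm} satisfy
\begin{equation}
\label{bound}
    \frac{\sum_{t=0}^T\alpha_t\E\|\nabla F(w_t)\|^2}{\sum_{t=0}^T\alpha_t}
    \le\frac{2(F(w_0)-F^*)}{\sum_{t=0}^T\alpha_t}
    +\left(LM+\frac{L^2MD(\sqrt{1-\gamma}+\rho)^2}{\lambda}\right)
    \frac{\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.
\end{equation}
\end{theorem}

The step sizes need not be small or monotone. The range of $\lambda$ is printed as $(0,\frac{1-\gamma}{\gamma})$ in the theorem of \cite{zou} and as $(0,\frac{\gamma}{1-\gamma})$ in its proof. Allowing every $\lambda>0$ covers both.

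\subsection{Proof}
\label{section:proof}

Put $\beta=\sqrt{1-\gamma}$ and $c=\beta+\rho$, and let $\tilde w_t=w_t-e_t$ be the error-corrected sequence. Empty sums are zero. Everything we need from the algorithm is contained in one lemma.

\begin{lemma}
\label{linear}
Under Assumptions \ref{contraction} and \ref{gap}, for every $t\ge0$,
\begin{equation*}
    \tilde w_{t+1}=\tilde w_t-\alpha_tG_t
    \qquad\text{and}\qquad
    \|e_t\|\le c\sum_{i=1}^t\beta^{i-1}\alpha_{t-i}\|G_{t-i}\|.
\end{equation*}
\end{lemma}

\begin{proof}
In round $t\ge1$ the workers retain $\sum_q p_q\epsilon_t^q=u_t-g_t$ and the server retains $g_t-\TopK(g_t)$, so $e_t=u_t-\TopK(g_t)$. Hence $\tilde w_t=w_{t-1}-u_t=\tilde w_{t-1}-\alpha_{t-1}G_{t-1}$. The triangle inequality through $\TopK(u_t)$ gives
\[
    \|e_t\|\le\beta\|u_t\|+\rho\,\alpha_{t-1}\|G_{t-1}\|
    \le\beta\|e_{t-1}\|+c\,\alpha_{t-1}\|G_{t-1}\|,
\]
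and the second claim follows by induction from $e_0=0$.
\end{proof}

The lemma shows that $\tilde w_t$ and $w_t$ are square integrable. By Assumption \ref{smooth}, all expectations below are therefore finite.

\begin{proof}[Proof of Theorem \ref{main}]
Apply \eqref{quadratic} to $\tilde w_{t+1}=\tilde w_t-\alpha_tG_t$. Since $\tilde w_t$ is determined by $\xi_0,\dots,\xi_{t-1}$, Assumption \ref{moments} gives
\begin{equation}
\label{descent}
    2\alpha_t\E\inner{\nabla F(\tilde w_t)}{\nabla F(w_t)}
    \le2\E[F(\tilde w_t)-F(\tilde w_{t+1})]+LM\alpha_t^2.
\end{equation}
Write $z_t=\|\nabla F(w_t)\|$, and take the weights $\pi_i=\lambda(1+\lambda)^{-i}$, which satisfy $\sum_{i=1}^t\pi_i\le1$. We use in turn the Lipschitz continuity of $\nabla F$, Lemma \ref{linear}, and the AM--GM inequality $2zy\le\pi_iz^2+y^2/\pi_i$ on the $i$th term:
\begin{equation}
\label{key}
\begin{aligned}
    2\inner{\nabla F(\tilde w_t)}{\nabla F(w_t)}
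    &\ge2z_t^2-2z_tL\|e_t\|\\
    &\ge2z_t^2-\sum_{i=1}^t2z_t\cdot Lc\,\beta^{i-1}\alpha_{t-i}\|G_{t-i}\|\\
    &\ge z_t^2-L^2c^2\sum_{i=1}^t\frac{\beta^{2i-2}\alpha_{t-i}^2}{\pi_i}\,\|G_{t-i}\|^2.
\end{aligned}
\end{equation}
Condition \eqref{condition} says precisely that $\sum_{i=1}^t\beta^{2i-2}\alpha_{t-i}^2/\pi_i\le D\alpha_t/\lambda$. As $\E\|G_{t-i}\|^2\le M$, substituting \eqref{key} into \eqref{descent} yields
\begin{equation*}
    \alpha_t\E z_t^2\le2\E[F(\tilde w_t)-F(\tilde w_{t+1})]
    +\left(LM+\frac{L^2MDc^2}{\lambda}\right)\alpha_t^2.
\end{equation*}
Sum over $t=0,\dots,T$, use $\tilde w_0=w_0$ and $F(\tilde w_{T+1})\ge F^*$, and divide by $\sum_{t=0}^T\alpha_t$ to obtain \eqref{bound}.
\end{proof}

\textbf{Remark}. The unidirectional bound of \cite{zou} has the same proof. In that method $\delta_t=0$ and $w_t=w_{t-1}-g_t$, and Assumption \ref{gap} is replaced by $\|\TopK(u_t)-g_t\|\le\hat\rho\,\alpha_{t-1}\|G_{t-1}\|$. Reading $g_t$ for $\TopK(g_t)$ in the proof of Lemma \ref{linear} gives \eqref{bound} with $\hat\rho$ in place of $\rho$.

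\subsection{Convergence Bound Constants}

The proof is complete, and we add a comment on where its constants come from. Inequality \eqref{key} holds for any positive weights $\pi_1,\dots,\pi_t$ with sum at most one, and they may depend on $t$. Let $s_t=\sum_{i=1}^t\beta^{i-1}\alpha_{t-i}$. The Cauchy--Schwarz inequality shows that
\[
    \sum_{i=1}^t\frac{\beta^{2i-2}\alpha_{t-i}^2}{\pi_i}\ge s_t^2,
\]
with equality for $\pi_i=\beta^{i-1}\alpha_{t-i}/s_t$. With these weights, the proof in Section \ref{section:proof} gives
\begin{equation}
\label{free}
    \sum_{t=0}^T\alpha_t\E\|\nabla F(w_t)\|^2
    \le2(F(w_0)-F^*)+LM\sum_{t=0}^T\alpha_t^2+L^2Mc^2\sum_{t=0}^T\alpha_ts_t^2
\end{equation}
under Assumptions \ref{lower}--\ref{gap}, for all positive step sizes. Whenever \eqref{condition} holds, the geometric weights show that $s_t^2\le D\alpha_t/\lambda$. Thus \eqref{free} is at least as strong as \eqref{bound} for every admissible pair $(\lambda,D)$.

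For a constant step size $\alpha$ we have $s_t\le\alpha/(1-\beta)\le2\alpha/\gamma$, so
\begin{equation*}
    \frac1{T+1}\sum_{t=0}^T\E\|\nabla F(w_t)\|^2
    \le\frac{2(F(w_0)-F^*)}{\alpha(T+1)}+LM\alpha
    +\frac{4L^2M(\sqrt{1-\gamma}+\rho)^2}{\gamma^2}\,\alpha^2.
\end{equation*}
At $\rho=0$, the last term is the compression term of \cite[Theorem II]{karimireddy}.

\section{Conclusion}

The convergence theorem for bidirectional top$_K$ SGD follows from a linear bound on the stored error, the usual descent inequality, and one weighted AM--GM step. No estimate of the squared error is required. Geometric weights reproduce the step size condition and the constants of Zou, De Sterck and Liu exactly, and the optimal weights remove the condition.

\end{document}
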